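# Mixed-integer programs for resource sharing among random agents: estimating the effect of an arrival without duality

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider $m$ independent and identically distributed agents that share $p$ resources through a mixed-integer, or otherwise non-convex, program. We ask how likely it is, given these agents, that one more arrival changes the optimal share. For non-degenerate linear programs, duality shows that this probability is close to the fraction of agents currently served. We prove that the same holds without duality, at all but a small fraction of the population sizes. Two settings are covered. In the first, consumptions have integer breakpoints of size at most $D$. In the second, the data are real and bounded by $D$, participation costs are randomly perturbed, and the coupling is a Lipschitz cost or a randomly perturbed inequality budget. The distribution of the agents is otherwise arbitrary. With confidence $1-\beta$, the estimation error averaged over $n\le m<2n$ is $O(\sqrt{p\log(2nD/\beta)/n})$, and it is smaller when few agents are served. For integer data, fixed $\beta$, $p\ge4$ and $D\ge(2np)^2$, this order, truncated at one, cannot be improved. Nor can the exceptional sizes be removed: the error can equal one at a size $m\ge D^p$.

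## I. INTRODUCTION

Agents that share resources often make discrete decisions. A generator is committed or not [1], and a vehicle charger is switched on or off [2]. The operator of such a system needs an optimal share, but also needs to know whether the system is saturated or whether a further participant would be of use. This second question arises, for instance, in demand side management [3].

Falsone, Margellos, Garatti and Prandini [4] gave the question a probabilistic form. Agents are drawn from an unknown distribution, and one seeks the probability $V_m$ that a new agent changes the solution obtained with the first $m$. They bounded $V_m$ for linear programs in standard form by applying scenario theory [6] to the dual. With Zizzo, they later allowed upper limits on the decisions [5]. Using [7], they showed that, under uniqueness and non-degeneracy assumptions, $V_m$ lies with high confidence in a short interval around the fraction $f_m$ of agents that are served. Both arguments rest on prices, since an agent enters exactly when one of its reduced costs is negative.

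Such prices need not exist when decisions are discrete. Two agents may be useful only together, and one arrival may bring in a large group of previously rejected agents. The compression theory of Campi and Garatti [8] and its recent developments [9], [10] need no convexity, but they do not resolve this difficulty. They concern a newcomer added to the *served* agents alone, and the resulting probability can be much smaller than $V_m$. Moreover, the two-sided bound of [8] assumes non-associativity, which excludes agents that are useful only together. We are not aware of a distribution-free result relating $V_m$ to $f_m$ from both sides for general integer programs.

We establish such a relation, under either of the two settings described in the abstract (Assumptions 1 and 2 below).

1. At every $m$, the mean error $\mathbb E|V_m-f_m|$ exceeds the bias $|\mathbb E(V_m-f_m)|$ by at most $O(\sqrt{p\log(2mD)/m})$ (Theorem 1).
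2. Along the actual sequence of arrivals, $f_m$ tracks $V_m$ on average over $m$. The error bound is observable, and it depends on the confidence parameter only through $\log(1/\beta)$ (Theorem 2).
3. For integer data with $p\ge4$ and $D$ at least polynomially large, the rate is optimal at fixed confidence (Theorem 3). A guarantee at every $m$, like that of [5], is impossible (Example 1).

In place of a dual solution we use the fact that the optimal share can select only a short list of subsets from any group of agents. This is the principle behind dynamic programming for integer programs [11]. The list lets us predict who is served with the one-inclusion rule of Haussler, Littlestone and Warmuth [12], whose use for partially defined labelings appears in [13]. The main new step shows that the agents predicted to be served are, up to a small probability, agents that would actually enter. This bounds $V_m$ from below, and exchangeability supplies the other side. Kearns and Ron [14] similarly combined a one-sided bound with an identity between expectations to study leave-one-out estimates. Our high-confidence argument uses the forward and reverse martingales of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [15].

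Section II formulates the problem, and Section III constructs the lists. The estimates are proved in Section IV. Section V examines their tightness, and Section VI closes with open questions.

## II. PROBLEM STATEMENT

Agent $i$ has a compact, possibly empty, *menu* $M_i\subset\mathbb R^p\times\mathbb R$. An element $(a,c)\in M_i$ is a way of serving the agent, with consumption $a$ and cost $c$. An agent that is not served consumes and costs nothing. Agents are coupled through a lower semicontinuous function $g:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. For a finite set $B$ of agents, let

$$J(B)=\min\Big\{\sum_{i\in B}c_i+g\Big(\sum_{i\in B}a_i\Big):\ (a_i,c_i)\in M_i\Big\}.$$

With $[m]=\{1,\dots,m\}$, the resource sharing program is

$$\mathcal P_m:\qquad \min_{B\subseteq[m]}\ J(B).\tag{1}$$

A budget constraint corresponds to an indicator function $g$, equal to $0$ where the budget is met and to $+\infty$ elsewhere. A mixed-integer linear program with compact local sets $X_i\ni0$ corresponds to $M_i=\{(A_ix,c_i^\top x):x\in X_i\}$.

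To break ties, each agent has a priority $u_i$, uniform on $[0,1]$ and independent of its menu. The *served set* $C_m$ is the minimizer of (1) with the smallest value of $u(B)=\sum_{i\in B}u_i$. It is almost surely unique, and it is empty if $\mathcal P_m$ is infeasible. By definition,

$$m+1\notin C_{m+1}\quad\Longleftrightarrow\quad C_{m+1}=C_m.\tag{2}$$

The pairs $\delta_i=(M_i,u_i)$ are i.i.d. with an unknown law $\mathbb P$. We also write $\mathbb P$ for the joint law. As is customary, we assume measurability and disregard null sets. Our aim is to compare the *entry probability* with the *served fraction*,

$$V_m=\mathbb P\{m+1\in C_{m+1}\mid\delta_1,\dots,\delta_m\},\qquad f_m=\frac{|C_m|}{m}.\tag{3}$$

When optimal solutions are unique, $V_m$ is the probability studied in [4], [5].

Throughout, $\|\cdot\|$ is the maximum norm, $x_+=\max\{x,0\}$, and $D\ge1$. The main results require *one* of the following assumptions.

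*Assumption 1 (Integer breakpoints):* Every point of $M_i$ lies in a polytope contained in $M_i$ whose vertices $(a,c)$ satisfy $a\in\mathbb Z^p$ and $\|a\|\le D$. □

The polytopes may be single points, so all menus with integer consumptions bounded by $D$ are included. Costs are arbitrary real numbers, $g$ is arbitrary, and $\mathbb P$ need not be smooth or non-degenerate.

*Assumption 2 (Real data):* Every $(a,c)\in M_i$ satisfies $\|a\|\le D$ and $|c|\le D$. Moreover, $M_i=M_i^0+(0,w_i)$ for i.i.d. pairs $(M_i^0,w_i)$, and given $M_i^0$ the participation cost $w_i$ has a density bounded by $D$. Finally, one of the following holds:

i) $g$ is finite and $D$-Lipschitz;

ii) $g$ is the indicator of $\{r:r\le b+\theta\mathbf 1\}$, where $b\ge0$, and the reserve $\theta\ge0$ is independent of the agents and has a density bounded by $D$. □

In case ii), $\theta$ is drawn once and is included in the conditioning in (3). Our bounds depend on $D$ logarithmically, so the perturbations may be very small.

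For an integer horizon $N\ge2$ and $\beta\in(0,1)$, define

$$d=d(N,\beta)=\begin{cases}p\log_2(7N^2D)&\text{under Assumption 1},\\ 5p\log_2(3ND/\beta)&\text{under Assumption 2}.\end{cases}\tag{4}$$

In both cases $d\ge4$.

## III. MIXED-INTEGER PROGRAMMING RESULTS

A *list rule* assigns to each set $I$ of at most $N$ agents a nonempty family $\mathcal L(I)$ of at most $2^d$ subsets of $I$. The family may depend on the data of the agents in $I$, and on $\theta$ if present. It may not depend on their numbering or on any other agent. Define the events

$$G_m=\{C_m\cap I\in\mathcal L(I)\text{ for all }I\subseteq[m]\},\qquad G=\bigcap_{m\le N}G_m.$$

We construct list rules for which $G$ is certain or very likely.

### A. Integer breakpoints

*Proposition 1:* Under Assumption 1, there is a list rule with $\mathbb P(G)=1$. □

*Proof:* For $r\in\mathbb Z^p$, let $B(I,r)$ be the subset of $I$ that can consume exactly $r$ at the least total cost, with ties broken by $u$. It is empty if no subset can consume $r$. Let $\mathcal L(I)$ consist of $\emptyset$ and the sets

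$$F\cup B(I\setminus F,r),\qquad F\subseteq I,\quad |F|\le p,\quad r\in\mathbb Z^p,\quad\|r\|\le ND.$$

Its size is at most $1+(N+1)^p(2ND+1)^p\le(7N^2D)^p$.

Fix $m\le N$ and $I\subseteq[m]$. If $\mathcal P_m$ is infeasible, then $C_m\cap I=\emptyset$. Otherwise, take an optimal allocation on $C_m$, and for each served agent take a polytope as in Assumption 1 that contains its option. Minimize the agents' total cost over these polytopes while keeping the total consumption fixed.

In terms of convex weights on the vertices, this is a linear program in standard form with $|C_m|+p$ equations. It has an optimal solution with at most $|C_m|+p$ positive weights, and each agent has at least one positive weight. Hence some optimal allocation on $C_m$ places all but at most $p$ agents at vertices.

Let $F$ be the set of exceptional agents that belong to $I$. Put $B'=(C_m\cap I)\setminus F$, and let $r$ be the consumption of $B'$. Then $r\in\mathbb Z^p$ and $\|r\|\le ND$. Suppose that $B'\ne B(I\setminus F,r)$. Replacing the former set by the latter preserves total consumption. It either lowers the cost, or preserves the cost and lowers $u$. Both contradict the definition of $C_m$, so $C_m\cap I=F\cup B(I\setminus F,r)$. ∎

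### B. Real data

The next proof combines two known ideas: exact penalization for most right-hand sides [16], and isolation of the optimum by random costs [17], [18].

*Proposition 2:* Under Assumption 2, there is a list rule with $\mathbb P(G)\ge1-\beta/2$. □

*Proof:* Set $L=8N^2D^2/\beta$ and $\eta=\beta/(8N^2D)$. We first replace $g$ by an $L$-Lipschitz function $\tilde g$. In case i), take $\tilde g=g$. In case ii), take

$$\tilde g(r)=L\max_k\,(r_k-b_k-\theta)_+.$$

To justify the second choice, fix the agents and let $\Phi_m(t)$ be the optimal cost with budget $b+t\mathbf 1$, $t\ge0$. This function is nonincreasing, with values in $[-ND,0]$. Call $t$ *steep* if $\Phi_m(t)-\Phi_m(t')\ge L(t'-t)$ for some $t'>t$.

The corresponding intervals $(t,t')$ cover all but countably many steep points. Any disjoint family of them has total length at most $ND/L$, and any finite union of them is covered by two disjoint subfamilies. The steep points therefore have measure at most $2ND/L$. Consequently, $\theta$ is steep for some $m\le N$ with probability at most $2N^2D^2/L=\beta/4$.

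If $\theta$ is not steep, an allocation whose largest budget excess is $v>0$ has penalized cost at least $\Phi_m(\theta+v)+Lv>\Phi_m(\theta)$. Thus $g$ and $\tilde g$ give the same optimal allocations and the same $C_m$.

Next, let $\tilde J$ be $J$ with $\tilde g$ in place of $g$. For $i\le m\le N$, consider

$$\min_{B\subseteq[m],\,i\in B}\tilde J(B)-\min_{B\subseteq[m],\,i\notin B}\tilde J(B).$$

This equals $w_i$ plus a quantity determined by $M_i^0$, the other menus and $\theta$. It therefore lies in $[-\eta,\eta]$ with probability at most $2D\eta$. A union bound over $(i,m)$ gives at most $\beta/4$. With probability at least $1-\beta/2$, we thus have, for all $m\le N$,

$$\tilde J(B)>\tilde J(C_m)+\eta\quad\text{for every }B\subseteq[m],\ B\ne C_m.\tag{5}$$

For each $z\in(\eta/L)\mathbb Z^p$ with $\|z\|\le ND+\eta/(2L)$, include in $\mathcal L(I)$ the served set of the program with agents $I$ and coupling $\tilde g(\cdot+z)$. The list has size at most

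$$(2NDL/\eta+2)^p=(128N^5D^4/\beta^2+2)^p\le2^d.$$

Suppose that (5) holds, and freeze the agents outside $I$ at an optimal allocation. Let $r$ be their consumption. In the remaining problem, $C_m\cap I$ beats every other subset of $I$ by more than $\eta$. Replacing $r$ by its nearest grid point changes every cost by at most $\eta/2$. The same subset remains optimal, so it belongs to $\mathcal L(I)$. ∎

## IV. PROBABILISTIC ESTIMATES OF AGENT ENTRY

Fix a list rule from Section III. If a reserve $\theta$ is present, the three lemmas below are applied conditionally on it.

### A. Prediction and exchangeability

The first lemma is the one-inclusion construction of [12], and the second is a form of the martingale argument of [15]. We prove the versions that we need.

*Lemma 1:* There is a predictor $\pi(I,B,\delta)\in\{0,1\}$, defined for $B\subseteq I$, $|I|<N$ and a further agent $\delta$, with the following properties. It uses only $B$ and the data of these agents, and does not depend on their numbering. For every set $I'$ of at most $N$ agents and every $B'\in\mathcal L(I')$,

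$$\big|\{i\in I':\ \pi(I'\setminus\{i\},B'\setminus\{i\},\delta_i)\ne\mathbf 1\{i\in B'\}\}\big|\le d.\tag{6}$$

□

*Proof:* Join two members of $\mathcal L(I')$ if they differ in exactly one agent. A subgraph of a hypercube with minimum degree $k$ has at least $2^k$ vertices. Indeed, splitting along a nonconstant coordinate gives two subgraphs of minimum degree at least $k-1$, and induction applies. We can therefore delete the vertices one at a time, always choosing one of current degree at most $d$, and among those the one with the smallest $u$.

For $I'=I\cup\{\delta\}$, the set $B$ has two completions, with and without $\delta$. If exactly one is in $\mathcal L(I')$, predict according to it. If both are, use the one deleted later. If neither is, predict $0$. Each error for $B'$ then corresponds to a different neighbor deleted after $B'$, and there are at most $d$ such neighbors. ∎

Let $y_m(\delta_1,\dots,\delta_m;\delta)\in[0,1]$ be symmetric in its first $m$ arguments. Define its forward and backward averages by

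$$\overrightarrow y_m=\int y_m(\delta_1,\dots,\delta_m;\delta)\,\mathbb P(\mathrm d\delta),\qquad \overleftarrow y_m=\frac1{m+1}\sum_{i=1}^{m+1}y_m\big((\delta_j)_{j\in[m+1]\setminus\{i\}};\delta_i\big).$$

By exchangeability, $\mathbb E\overrightarrow y_m=\mathbb E\overleftarrow y_m$.

*Lemma 2:* Let $A=\sum_{m=n}^{N-1}\overrightarrow y_m$ and $A'=\sum_{m=n}^{N-1}\overleftarrow y_m$. For all $\alpha,\ell>0$,

$$\mathbb P\{A'\le\alpha,\ \sqrt A>\sqrt\alpha+\sqrt{2\ell}\}\le e^{-\ell}.\tag{7}$$

□

*Proof:* Put $Y_m=y_m(\delta_1,\dots,\delta_m;\delta_{m+1})$ and $Y=\sum_mY_m$. For $t\in(0,1)$ and $y\in[0,1]$, convexity gives

$$(1-t)^y\le1-ty,\qquad(1-t)^{-y}\le1+\frac{ty}{1-t}.$$

Revealing the agents in order of arrival and using the first inequality yields $\mathbb E[(1-t)^Ye^{tA}]\le1$.

Let $\mathcal G_m$ be generated by the unordered set $\{\delta_1,\dots,\delta_m\}$ and by $\delta_{m+1},\dots,\delta_N$. These $\sigma$-algebras decrease with $m$, the variable $Y_m$ is $\mathcal G_m$-measurable, and $\mathbb E[Y_m\mid\mathcal G_{m+1}]=\overleftarrow y_m$. Successive conditioning and the second inequality yield $\mathbb E[(1-t)^{-Y}e^{-tA'/(1-t)}]\le1$. By the Cauchy–Schwarz inequality,

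$$\mathbb E\exp\Big(\frac{tA}2-\frac{tA'}{2(1-t)}\Big)\le1.$$

Choose $1-t=\sqrt\alpha/(\sqrt\alpha+\sqrt{2\ell})$. The exponent exceeds $\ell$ on the event in (7), and Markov's inequality gives the claim. ∎

### B. Entry probability and served fraction

Let $\omega(x,y)=(\sqrt x-\sqrt y)_+^2$ for $x,y\ge0$. This function is jointly convex, since it equals $\sup_{0\le t<1}\{tx-ty/(1-t)\}$. It also satisfies

$$\omega(x,y)\le(x-y)_+\le2\sqrt{x\,\omega(x,y)}.\tag{8}$$

Fix $1\le m<N$ and let $k=\lfloor m/2\rfloor$. For each $k$-element set $I\subseteq[m]$, let

$$T_I=\{\delta:\ \pi(I,C_m\cap I,\delta)=1\}$$

be the set of agents predicted to be served. Averaging over all such $I$, define

$$\mu_m=\operatorname*{avg}_I\,\mathbb P(T_I),\qquad \hat\mu_m=\operatorname*{avg}_I\,\frac{|\{j\in[m]\setminus I:\delta_j\in T_I\}|}{m-k}.$$

These two quantities link $f_m$ to $V_m$ through

$$\sqrt{\omega(f_m,V_m)}\le\sqrt{\omega(f_m,\hat\mu_m)}+\sqrt{\omega(\hat\mu_m,\mu_m)}+\sqrt{\omega(\mu_m,V_m)}.\tag{9}$$

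The next lemma controls the three terms. Part c) takes the place of the reduced cost test in [4].

*Lemma 3:* For $1\le m<N$, the following hold.

a) On $G_m$, $\omega(f_m,\hat\mu_m)\le2d/m$.

b) There is a random variable $X_m\ge0$ such that $\mathbb Ee^{mX_m/2}\le e^d$ and, on $G_m$, $\omega(\hat\mu_m,\mu_m)\le X_m$.

c) There is a function $y_m$ as in Lemma 2 such that $\omega(\mu_m,V_m)\le\overrightarrow y_m$ and, on $G_{m+1}$, $\overleftarrow y_m\le2d/m$. □

*Proof:* a) Choose $I$ uniformly, and then choose $j$ uniformly in $[m]\setminus I$. Then $j$ is uniform on $[m]$. Given $I'=I\cup\{j\}$, it is uniform on $I'$. On $G_m$ we have $C_m\cap I'\in\mathcal L(I')$. By (6), the prediction for $j$ is wrong with probability at most $d/(k+1)\le2d/m$. Hence $f_m-\hat\mu_m\le2d/m$, and (8) applies.

b) Consider a fixed set of probability $\mu$, and let $\hat\mu$ be its frequency among $m-k\ge m/2$ independent agents. For $x\ge\mu>0$, the Chernoff bound gives

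$$\mathbb P\{\hat\mu\ge x\}\le e^{-(m-k)(x\ln(x/\mu)-x+\mu)}\le e^{-m\,\omega(x,\mu)}.$$

The last step uses $2s^2\ln s-s^2+1\ge2(s-1)^2$ for $s=\sqrt{x/\mu}\ge1$, which follows by differentiation. Thus $\mathbb P\{\omega(\hat\mu,\mu)>t\}\le e^{-mt}$, and $\mathbb Ee^{m\omega(\hat\mu,\mu)/2}\le2$. The latter bound is trivial for $\mu=0$.

Now condition on the agents in $I$. The sets $\{\delta:\pi(I,B,\delta)=1\}$, $B\in\mathcal L(I)$, are then fixed. Let $X_{m,I}$ be the largest value of $\omega(\hat\mu,\mu)$ among them, with frequencies computed on $[m]\setminus I$. Then

$$\mathbb Ee^{mX_{m,I}/2}\le2^{d+1}\le e^d.$$

On $G_m$, the set $T_I$ is one of these sets. Take $X_m=\operatorname{avg}_IX_{m,I}$, and use the convexity of $\omega$ and of the exponential.

c) Say that $\delta$ *enters* if it is served when added to the first $m$ agents. Define

$$y_m(\delta_1,\dots,\delta_m;\delta)=\mathbf 1\{\delta\text{ does not enter}\}\ \operatorname*{avg}_I\mathbf 1\{\delta\in T_I\}.$$

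Then $\mu_m\le V_m+\overrightarrow y_m$, which gives the first claim by (8).

Consider the term of $\overleftarrow y_m$ in which $i\in[m+1]$ plays the newcomer. It vanishes if $i\in C_{m+1}$. Otherwise, by (2) and symmetry, the served set of $[m+1]\setminus\{i\}$ is $C_{m+1}$ itself. In both cases the term is at most

$$\operatorname*{avg}_{I\subseteq[m+1]\setminus\{i\},\,|I|=k}\mathbf 1\big\{\pi(I,C_{m+1}\cap I,\delta_i)\ne\mathbf 1\{i\in C_{m+1}\}\big\}.$$

All these bounds refer to the same served set $C_{m+1}$. Average over $i$ and condition on $I\cup\{i\}$, as in part a). On $G_{m+1}$, inequality (6) gives $\overleftarrow y_m\le d/(k+1)\le2d/m$. ∎

Part c) uses only the fact that a rejected newcomer changes nothing. An accepted newcomer is free to change the share of every other agent.

The entry indicator $\mathbf 1\{\delta\text{ enters}\}$ has forward average $V_m$ and backward average $f_{m+1}$. The bias of the served fraction is therefore

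$$\gamma_m:=\mathbb E(V_m-f_m)=\mathbb Ef_{m+1}-\mathbb Ef_m.\tag{10}$$

The first theorem shows that this bias is the only obstacle to accuracy at a prescribed population size.

*Theorem 1:* Fix $m\ge1$ and let $d=d(m+1,1/(m+1))$. Under Assumption 1 or Assumption 2,

$$\mathbb E\big(\sqrt{f_m}-\sqrt{V_m}\big)_+^2\le\frac{20d}m,\tag{11}$$

$$|\gamma_m|\le\mathbb E|V_m-f_m|\le\gamma_m+18\sqrt{\frac{d\,\mathbb Ef_m}{m}}.\tag{12}$$

□

*Proof:* Take $N=m+1$ and $\beta=1/(m+1)$, so that $\mathbb P(G^c)\le1/(2m)\le d/(8m)$. Jensen's inequality gives $\mathbb EX_m\le2d/m$, and we have $\mathbb E\overrightarrow y_m=\mathbb E\overleftarrow y_m$. By Lemma 3, each of the three values of $\omega$ on the right of (9) has expectation at most $2d/m+\mathbb P(G^c)\le17d/(8m)$. Minkowski's inequality gives (11).

By (8) and the Cauchy–Schwarz inequality, $\mathbb E(f_m-V_m)_+\le2\sqrt{20d\,\mathbb Ef_m/m}$. The upper bound in (12) now follows from

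$$|V_m-f_m|=(V_m-f_m)+2(f_m-V_m)_+.\tag{13}$$

The lower bound is Jensen's inequality. ∎

Inequality (11) holds at every $m$: a system that serves a substantial fraction of many agents is unlikely to be saturated.

The biases in (10) also telescope. Suppose that the number $\nu\ge1$ of agents is independent of all the data and has a unimodal law whose largest probability is $\tau$. Summation by parts gives $\mathbb E\gamma_\nu\le\tau$. In particular, if $\nu$ is Poisson with parameter $\lambda\ge2$, conditioned to be positive, then

$$\mathbb E|V_\nu-f_\nu|=O\Big(\sqrt{p\log(\lambda D)/\lambda}\Big).\tag{14}$$

For Poisson arrivals, the estimate is thus accurate in the mean at every sufficiently late prescribed time.

We now state the main result, which holds with high confidence along the realized sequence of arrivals.

*Theorem 2:* Fix $1\le n<N$ and $\beta\in(0,1)$, let $d=d(N,\beta)$, and set

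$$\ell=\ln\frac{4N}\beta,\qquad\Lambda=\sum_{m=n}^{N-1}\frac1m,\qquad W=\ell+\Lambda(d+\ell).$$

Under Assumption 1 or Assumption 2,

$$\mathbb P\Bigg\{\sum_{m=n}^{N-1}|V_m-f_m|\le21\sqrt{W\sum_{m=n}^{N-1}f_m}+6\ell\Bigg\}\ge1-\beta.\tag{15}$$

□

*Proof:* All sums run over $n\le m<N$. Put $R=\sum f_m$.

We first bound the total amount by which $f_m$ exceeds $V_m$. On $G$, Lemma 3a) gives $\sum\omega(f_m,\hat\mu_m)\le2d\Lambda$.

Lemma 3b) and Jensen's inequality with weights $1/(m\Lambda)$ give $\mathbb E\exp(\sum X_m/(2\Lambda))\le e^d$. Hence $\sum X_m\le2\Lambda(d+\ell)$ outside an event of probability at most $e^{-\ell}$.

Apply Lemma 2 with $\alpha=2d\Lambda$ to the functions in Lemma 3c). On $G$, and outside another event of probability at most $e^{-\ell}$,

$$\sum\omega(\mu_m,V_m)\le\big(\sqrt{2d\Lambda}+\sqrt{2\ell}\big)^2.$$

Combining these three bounds through (9) and Minkowski's inequality, we obtain

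$$\Big(\sum\omega(f_m,V_m)\Big)^{1/2}\le3\sqrt{2\Lambda(d+\ell)}+\sqrt{2\ell}\le\sqrt{20W}.$$

By (8) and the Cauchy–Schwarz inequality,

$$\sum(f_m-V_m)_+\le2\sqrt{20WR}.\tag{16}$$

We next bound the signed error. Apply Lemma 2 to the entry indicators, once for each $\alpha\in\{1,\dots,N-1\}$. Here $A=\sum V_m$ and $A'=\sum f_{m+1}\le R+1$. The number $\max\{1,\lceil A'\rceil\}$ is one of these values of $\alpha$, and it is at most $R+2$. Outside the $N-1$ exceptional events,

$$\sum V_m\le\big(\sqrt{R+2}+\sqrt{2\ell}\big)^2\le R+2\sqrt{2\ell R}+6\ell,\tag{17}$$

where we used $\ell\ge2$.

Insert (16) and (17) in the sum of (13). Since $\ell\le W$ and $2\sqrt2+4\sqrt{20}<21$, this gives the inequality in (15). The total failure probability is at most $\mathbb P(G^c)+(N+1)e^{-\ell}\le\beta$. ∎

For $N=2n$ we have $\Lambda\le1$. Let $\bar f$ be the average of $f_m$ over $n\le m<2n$. With confidence at least $1-\beta$,

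$$\frac1n\sum_{m=n}^{2n-1}|V_m-f_m|\le21\sqrt{\frac{(d+2\ell)\bar f}{n}}+\frac{6\ell}n.\tag{18}$$

The right-hand side is observable. Divided by $\varepsilon$, it bounds the fraction of sizes at which the error exceeds $\varepsilon$. The absolute value is inside the sum, so the statement concerns the individual probabilities $V_m$ and involves no cancellation between sizes. The constants have not been optimized. For the linear programs of [5], the bounds given there remain sharper and hold at every $m$.

### C. Application to vehicle charging with on/off decisions

Let the resources be the energy available in $p$ time slots. In each slot, a served vehicle either draws nothing or draws an amount between two integer limits, both at most $D$. Its cumulative energy has integer lower and upper bounds, and its cost is linear with real coefficients. For a fixed on/off pattern, the local constraint matrix has consecutive ones in each row. It is therefore totally unimodular, and Assumption 1 holds. Theorems 1 and 2 apply to any closed set of network limits.

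A company may care about the entry of its own class $\mathcal A$ of vehicles. For any fixed measurable $\mathcal A$, both theorems remain valid with two replacements. The quantity $V_m$ becomes the probability that the newcomer belongs to $\mathcal A$ and enters, and $f_m$ becomes $|\{i\in C_m:\delta_i\in\mathcal A\}|/m$. In the proofs, one intersects the predicted sets with $\mathcal A$ and multiplies the entry indicator in (10) and (17) by $\mathbf 1\{\delta\in\mathcal A\}$.

## V. TIGHTNESS OF THE BOUNDS

Our estimates differ from those for linear programs in two ways: they contain $d$, and they allow exceptional population sizes. Both differences are necessary.

### A. Dependence on the resources

We use the reverse Chernoff bound of Klein and Young [19]. If $X$ is binomial with parameters $(m,q)$, where $q,\varepsilon\in(0,1/2]$ and $\varepsilon^2qm\ge3$, then

$$\mathbb P\{X\ge(1+\varepsilon)qm\}\ge e^{-9\varepsilon^2qm}.\tag{19}$$

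*Theorem 3:* Let $p\ge4$, $N=2n$, $D\ge(Np)^2$ and $q\in(0,1/2]$. Put $d=p\log_2(7N^2D)$ and $h=\min\{d,qn\}$, and suppose that $h\ge11000$. There is an instance with finite menus and an equality budget, satisfying Assumption 1, such that for every $n\le m<N$,

$$\mathbb Ef_m\le2q,\qquad\mathbb P\Big\{|V_m-f_m|\ge\frac1{61}\sqrt{\frac{qh}n}\Big\}\ge0.99.\tag{20}$$

If $q=1/2$, then also

$$\mathbb P\Big\{V_m-f_m\ge\frac18\Big\}\ge\frac1{90}\sqrt{\frac hn}.\tag{21}$$

□

*Proof:* We build a program that selects one of $Q$ plans and serves its supporters. Let $Q=\lfloor e^{h/100}\rfloor$, so that $108\le h/101\le\ln Q\le h/100$. Put $\rho=\lfloor\sqrt{D/(Np)}\rfloor$. Since $\rho+1\ge D^{1/4}$ and $d\le3p\ln D$,

$$(\rho+1)^{p-3}\ge D^{p/16}\ge e^{d/48}\ge Q.$$

Choose distinct $v_1,\dots,v_Q\in\{0,\dots,\rho\}^{p-3}$, and let $\xi_j=(1,v_j,\|v_j\|_2^2)$.

Each agent supports each plan independently with probability $q$. For every plan $j$ that it supports, its menu contains:

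- a follower option, with consumption $(0,\xi_j)$ and cost $-1$;
- leader options, with consumptions $(1,-k\xi_j)$, $k=0,\dots,N-1$, and cost $-1+j/(2Q)$.

All consumptions have norm at most $Np\rho^2\le D$. The total consumption must equal $(1,0,\dots,0)$.

A feasible allocation has exactly one leader, say with parameters $(j,k)$, and exactly $k$ followers. The followers' vectors $v$ satisfy $\sum v=kv_j$ and $\sum\|v\|_2^2=k\|v_j\|_2^2$. Thus $\sum\|v-v_j\|_2^2=0$, and they all follow plan $j$. Conversely, any nonempty set of at most $N$ supporters of one plan can be served.

Let $S_j$ be the number of supporters of plan $j$ in $[m]$. The program minimizes $-S_j+j/(2Q)$ over the plans with $S_j\ge1$. No two plans tie, and $mf_m=\max_jS_j$.

Call a plan *critical* if one more supporter would bring its cost below the current optimum. At least one plan is critical, and a newcomer enters exactly when it supports a critical plan. With $K$ critical plans, $V_m=1-(1-q)^K$. Hence

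$$V_m=q\quad\text{or}\quad V_m\ge3q/2.\tag{22}$$

We now show that $f_m$ typically lies between these alternatives. Set $\varepsilon=\sqrt{\ln Q/(36qn)}\le1/60$. For $n\le m\le2n$, we have $3\le\varepsilon^2qm\le(\ln Q)/18$. The $S_j$ are independent binomial variables, so (19) and the usual Chernoff bound give

$$\mathbb P\{f_m<(1+\varepsilon)q\}\le(1-Q^{-1/2})^Q\le e^{-\sqrt Q}\le e^{-h},$$

$$\mathbb P\{f_m>5q/4\}\le Qe^{-qm/48}\le e^{-qn/100}.$$

Outside these two events, (22) gives $|V_m-f_m|\ge\varepsilon q\ge\sqrt{qh/n}/61$. Moreover,

$$\mathbb E\max_jS_j\le\ln\sum_j\mathbb Ee^{S_j}\le\ln Q+(e-1)qm\le2qm.$$

This proves (20).

Let $q=1/2$. Then $n\ge22000$ and $h\ge\ln n$, so each of the two events above has probability at most $1/n$. By (10), $\mathbb EV_m=\mathbb Ef_{m+1}\ge(1-1/n)(1+\varepsilon)/2$. By (22), $\mathbb EV_m\le(1+\mathbb P\{V_m\ge3/4\})/2$. It follows that

$$\mathbb P\{V_m\ge3/4,\ f_m\le5/8\}\ge\varepsilon-\frac3n\ge\frac\varepsilon2\ge\frac1{90}\sqrt{\frac hn},$$

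where we used $\varepsilon\ge\sqrt{6/n}\ge6/n$. This proves (21). ∎

When $qn\ge d$ and $\beta$ is fixed, (20) matches (18) up to a constant factor, including the dependence on $p$, on $\log D$ and on the served fraction. Inequality (21) shows that the bound on the fraction of sizes with a large error also has the right order. Finally, take $q=1/2$ and $D$ exponential in $n$. With high probability, the error at any size in the window then exceeds a positive constant. Some restriction on the data is therefore indispensable.

### B. Exceptional population sizes

*Example 1:* Let $D$ be an integer, let $e_1,\dots,e_p$ be the unit vectors, and require the total consumption to be zero. Every agent has the same $p+1$ options, each of cost $-1$, with consumptions

$$De_1,\qquad De_{j+1}-e_j\ \ (1\le j<p),\qquad-e_p.$$

Feasibility forces the numbers of agents using these options to be proportional to $1,D,\dots,D^p$. For $m=D+\dots+D^p$, only the empty set can be served. After one more arrival, everybody is served. Thus $f_m=0$ and $V_m=1$ with probability one. □

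In this example $d$ is polynomial in $p$ and $\log D$, whereas $m\ge D^p$. For feasible pure integer programs with equality budgets, such failures are confined to sizes of order $(4pD+1)^p$. We show this with the proximity argument of Eisenbrand and Weismantel [21]. It uses the Steinitz lemma [20]: vectors in $\mathbb R^p$ of norm at most one and with sum zero can be ordered so that all partial sums have norm at most $p$.

*Proposition 3:* Suppose that all consumptions are integer vectors of norm at most $D$, that $g$ is the indicator of a point, and that $\mathcal P_m$ is almost surely feasible. Then, with $d=p\log_2(7(m+1)^2D)$,

$$\mathbb E|V_m-f_m|\le\frac{(4pD+1)^p}{m+1}+18\sqrt{\frac dm}.$$

□

*Proof:* Choose optimal allocations on $C_m$ and $C_{m+1}$ that differ in as few agents as possible. The changes in consumption of these agents are integer vectors of norm at most $2D$, with sum zero. Suppose that there are more than $(4pD+1)^p$ of them. In a Steinitz ordering, two partial sums other than the full sum then coincide, counting the empty sum. The agents therefore split into two nonempty groups, each with total change zero.

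One group excludes the newcomer. We may apply its changes to the old allocation, or undo them in the new one, and both operations preserve feasibility. They have opposite effects on the pair formed by the cost and the priority sum. By optimality, both effects are zero. This gives two optimal allocations that differ in fewer agents, a contradiction.

Hence $|C_{m+1}|-|C_m|\le(4pD+1)^p$. It follows that $\gamma_m\le(4pD+1)^p/(m+1)$, and (12) applies. ∎

## VI. CONCLUDING REMARKS

Under Assumption 1 or Assumption 2, the served fraction estimates the probability that a new agent enters, even when no prices support the optimal share. At fixed accuracy and confidence, a population nearly linear in the number of resources suffices for most population sizes, and likewise for Poisson arrivals observed at a prescribed time. Accuracy at every size can require a population exponential in the number of resources. Section IV uses only property (2) and the existence of short lists, so it applies to any other symmetric selection rule with these two properties.

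Two questions remain open. First, Example 1 rules out nontrivial upper certificates based on the served fraction alone at certain sizes, but an estimator that uses the menus themselves might be accurate there. Second, the agents in Theorem 3 have large menus. We do not know whether the factor $\log D$ is needed in the leading term when each agent submits a single indivisible request.
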